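# The Limits of Feature Sure Removal and a Sharp Exponent for Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening accelerates Lasso by discarding features whose coefficients are certain to vanish. The Sasvi approach of Liu, Zhao, Wang and Ye also gives each feature a sure removal parameter, above which the feature can be ignored altogether. Since a feature may enter the model and leave again, such parameters must keep more features than the solution uses. In this paper, we determine how many more. Fix the design and the response, let the Gram matrix have condition number at most $\kappa$, and let the solution at $\lambda$ have at most $s$ non-zero entries. We construct examples in which $\Omega(s^{1+\gamma})$ features are active somewhere above $\lambda$, where
$$\gamma=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}.$$
No sure removal rule can keep fewer. The exponent is sharp for every $\kappa>1$: for any response and any number of features, Sasvi on a fine enough grid keeps at most $s^{1+\gamma+o(1)}$ of them. For a Gaussian noise feature, in contrast, the probability of being kept is at most twice the probability of being active, and the factor 2 is optimal.

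## 1 Introduction

Lasso [18] selects features from a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$ by solving
$$\min_\beta\ \tfrac12\|X\beta-y\|^2+\lambda\|\beta\|_1. \tag{1}$$
The solution $\beta(\lambda)$ is usually needed for many values of $\lambda$. Safe screening [6, 7, 14, 19] lowers the cost by proving in advance that some coefficients are zero.

Liu, Zhao, Wang and Ye [14] derived their Sasvi rule from two variational inequalities. They then used its monotone properties to give each feature a *sure removal parameter*, a value above which its coefficient is guaranteed to vanish. To follow the path down to $\lambda$, one keeps only the features whose parameter exceeds $\lambda$. They also pointed out that a feature inactive at $\lambda$ may be active at a larger value. Every such feature must be kept, however good the rule is.

In this paper, we quantify this obstruction. Suppose that $X^TX$ has condition number at most $\kappa$ and that $\beta(\lambda)$ has at most $s$ non-zero entries. The response is arbitrary, and only the regularization parameter varies. At each single value above $\lambda$, at most $\kappa s$ features are active, so one might hope that a good rule keeps $O(s)$ features. We show that the worst case is $s^{1+\gamma+o(1)}$. The exponent exceeds 1 for every $\kappa>1$, equals $4/3$ at $\kappa=3$, and tends to 2 as $\kappa\to\infty$. We also determine how the count falls when a small interval above $\lambda$ is excluded, extend the upper bound to restricted isometries, and prove a reflection principle for noise features.

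**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $G=X^TX$, and $a_+=\max(a,0)$. The dual solution is $\theta(\lambda)=(y-X\beta(\lambda))/\lambda$, and $z(\lambda)=X^T\theta(\lambda)$. Feature $j$ is *active* at $\lambda$ if $\beta_j(\lambda)\ne0$, and *tight* if $|z_j(\lambda)|=1$. Optimality means that $\|z\|_\infty\le1$ and $z_j=\operatorname{sign}\beta_j$ for every active $j$. For $\kappa>1$, put
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac2\pi\arcsin\delta,\qquad c=\cos\frac{\pi\gamma}2=\frac{2\sqrt\kappa}{\kappa+1}.$$
Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and, where present, on $\varepsilon$ or $\sigma$.

## 2 The Cost of Sure Removal

Both bounds rest on an elementary fact. Call a pair of numbers $(A,B)$ *complementary at level* $k\ge0$ if $A\ge0$, $B\le k$ and $A(k-B)=0$. Then the following hold.

1) With $Q=A+B$, we have $A=(Q-k)_+$, $B=\min(Q,k)$ and $|A|,|B|\le|Q|$.

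2) If $(A',B')$ is complementary at level $k'\le k$, then
$$-(A'-A)(B'-B)\le A'(B-k')\le A'(k-k'). \tag{2}$$
Indeed, the left side equals $A'(B-k')+A(B'-k)$, and $B'\le k$.

### 2.1 Consequences of the Variational Inequalities

Let $\lambda_1>\lambda_2>0$, with primal and dual solutions $\beta_i$ and $\theta_i$. The two inequalities behind Sasvi are
$$\langle\lambda_1\theta_1-y,\theta_2-\theta_1\rangle\ge0,\qquad \langle y-\lambda_2\theta_2,\theta_2-\theta_1\rangle\ge0 .$$
Their sum gives $(\lambda_1-\lambda_2)\langle\theta_1,\theta_2-\theta_1\rangle\ge\lambda_2\|\theta_2-\theta_1\|^2$. Hence, for every design,
$$\langle\theta_1,\theta_2\rangle\ge\|\theta_1\|^2,\qquad \|\theta_2-\theta_1\|^2\le\|\theta_2\|^2-\|\theta_1\|^2. \tag{3}$$
Also, $\langle X\beta_i,\theta_l\rangle\le\|\beta_i\|_1$ with equality for $i=l$. Therefore
$$\|X(\beta_2-\beta_1)\|^2=\langle X(\beta_2-\beta_1),\lambda_1\theta_1-\lambda_2\theta_2\rangle\le(\lambda_1-\lambda_2)(\|\beta_2\|_1-\|\beta_1\|_1). \tag{4}$$

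Now let $G$ have condition number at most $\kappa$. Scaling $X$ only rescales $\lambda$ and $\beta$, so we place the spectrum of $G$ in $[\kappa^{-1/2},\kappa^{1/2}]$. Fix $\lambda$, let $S$ be the support of $\beta(\lambda)$, and let $s\ge\max(|S|,1)$. For $\tau>0$, define
$$u(\tau)=\frac{\beta(\lambda)-\beta(\lambda+\tau)}\tau,\qquad w(\tau)=Gu(\tau)=\frac{(\lambda+\tau)z(\lambda+\tau)-\lambda z(\lambda)}\tau. \tag{5}$$

**Lemma 1.** *We have $\|u(\tau)\|,\|w(\tau)\|\le\sqrt{\kappa s}$. If $j$ is tight at $\lambda+\tau$, then $|w_j(\tau)|\ge1$. In particular, at most $\kappa s$ features are tight at $\lambda+\tau$.*

**Proof.** By Eq. (4), $\langle u,w\rangle\le\|u_S\|_1\le\sqrt s\|u\|$. Both $\|u\|^2$ and $\|w\|^2$ are at most $\sqrt\kappa\langle u,w\rangle$, which gives the first claim. The second follows from Eq. (5). ∎

### 2.2 The Path Just Above $\lambda$

Change the signs of the columns so that $z(\lambda)\ge0$, and define the following quantities.

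| | $A_j(\tau)$ | $B_j(\tau)$ | $k_j(\tau)$ | $d_j$ |
|---|---|---|---|---|
| $j\in S$ | $1-w_j$ | $u_j$ | $d_j/\tau$ | $\beta_j(\lambda)$ |
| $j\notin S$ | $-u_j$ | $w_j$ | $1+d_j/\tau$ | $\lambda(1-z_j(\lambda))$ |

Put $Q=A+B$, $\Lambda=3\sqrt{\kappa s}$, $\tau_*=\lambda/\Lambda$, and $\psi(a)=a/(2-2a)$.

**Lemma 2.** *For $0<\tau\le\tau_*$, each pair $(A_j,B_j)$ is complementary at level $k_j$, and $\|Q\|\le\Lambda$. A feature $j\notin S$ that is tight at $\lambda+\tau$ has $Q_j(\tau)\ge1$. The differences between any two such values of $\tau$ satisfy*
$$-\langle\Delta A,\Delta B\rangle=\langle\Delta u,\Delta w\rangle\ge\psi(c)\|\Delta Q\|^2. \tag{6}$$

**Proof.** By Lemma 1, $\|Q\|\le\Lambda$, and the entries of $z(\lambda+\tau)-z(\lambda)=\tau(w-z(\lambda))/(\lambda+\tau)$ are at most $2/3$ in absolute value. So $z(\lambda+\tau)>-1$ and $\beta(\lambda+\tau)\ge0$.

The numbers $\beta_j(\lambda+\tau)/\tau$ and $(\lambda+\tau)(1-z_j(\lambda+\tau))/\tau$ are therefore non-negative with product zero. In one order or the other, they are $A_j$ and $k_j-B_j$. A tight $j\notin S$ has $B_j=k_j\ge1$.

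Finally, $(G-\kappa^{-1/2}I)(\kappa^{1/2}I-G)\succeq0$ gives
$$2\langle\Delta u,\Delta w\rangle\ge c(\|\Delta u\|^2+\|\Delta w\|^2)=c\left(\|\Delta Q\|^2+2\langle\Delta u,\Delta w\rangle\right),$$
which is Eq. (6). ∎

### 2.3 Lower-bound Construction

We count the features that are active somewhere above $(1+2^{-L})\lambda$. The value $L=\infty$ covers the whole path above $\lambda$, and then $L/\log L$ is read as $\infty$.

**Theorem 1.** *For every $\kappa>1$, there are constants $c_1,s_0>0$ with the following property. For all $s\ge s_0$ and $L\in[s_0,\infty]$, there exist $X$, $y$ and $\lambda$ such that:*

*1) the columns of $X$ have unit norm, and $X^TX$ has condition number at most $\kappa$;*

*2) $\beta(\lambda)$ has at most $s$ non-zero entries;*

*3) at least $c_1s\min\{s,L/\log L\}^\gamma$ features are active at some $\lambda'>(1+2^{-L})\lambda$.*

*In particular, for $L=\infty$, every valid choice of sure removal parameters keeps at least $c_1s^{1+\gamma}$ features at $\lambda$.*

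Supplement A contains the proof. The path passes through $m$ stages, with $m$ of order $s$ when $L=\infty$. At each stage, a bounded number of features of $S$ leave and one new feature enters. We choose $G$ so that $u$ and $w$ have a power-law peak of height $m^{\gamma/2}$ at the place of this exchange. The peak activates about $m^\gamma$ further features, which leave as soon as it moves on. No stage reuses them, so their total is of order $m^{1+\gamma}$.

### 2.4 Upper-bound Estimation

**Theorem 2.** *For every $\kappa>1$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $X^TX$ have condition number at most $\kappa$, let $y$ be arbitrary, and let $\beta(\lambda)$ have at most $s$ non-zero entries, where $s\ge1$. For every $L\in[1,\infty]$, at most*
$$K=C\,s\min\{s,L\}^{\gamma+\varepsilon}\log^4(2s)$$
*features are tight at some $\lambda'>(1+2^{-L})\lambda$.*

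The proof is in Supplement B. Together, Theorems 1 and 2 show that the worst case is $s\min\{s,L\}^\gamma$, up to a factor $s^{o(1)}$. The examples use parameter values exponentially close to $\lambda$. Theorem 2 shows that any example with a polynomial excess must do so.

Sasvi attains this upper bound. If feature $j$ is never tight on $[\tilde\lambda,\|X^Ty\|_\infty]$, then $|z_j|$ is bounded away from 1 there. The Sasvi feasible set lies within distance $\|y\|(1/\lambda_2-1/\lambda_1)$ of $\theta_1$ [14, Section 3.3]. Hence Sasvi, restarted on a fine enough grid, removes $j$ on the whole interval.

The bound also applies when $p\gg n$, as we show in Supplement C.

**Theorem 3.** *Theorem 2 remains true if the assumption on $X^TX$ is replaced by*
$$(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2$$
*for all $v$ with at most $K+(2\kappa+1)s+1$ non-zero entries. Here $\beta(\lambda)$ may be any solution at $\lambda$.*

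## 3 Comparison with Existing Results

### 3.1 Comparison with Screening Rules

Later rules, such as Gap Safe [7] and Dynamic Sasvi [20], shrink the safe region while the solver runs. Larsson's look-ahead rules [12] remove a feature over a range of parameters, as sure removal does. Theorem 1 concerns the solution path itself. It therefore limits every rule that removes features over the range in question, whatever safe region or computing time it uses.

### 3.2 Comparison with Sparsity and Path Bounds

The support at a single parameter value is bounded in [2, 8], for a sparse signal and a parameter above the noise level. Lemma 1 is a variant of that standard argument. Such bounds do not control how much the support changes along the path.

Features never leave the model under the positive cone condition [5], or under strong incoherence with an exactly sparse response [4]. The number of linear segments is exponential in $p$ in the worst case [15] and polynomial after random perturbation [13]. False selections along the path are analyzed for Gaussian designs in [17]. To our knowledge, the literature contains neither a polynomial excess under a bounded condition number nor a bound independent of $p$ for an arbitrary response.

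Our analytic tools are classical. They are Krein's extension theorem [11], the contour argument of Helson and Szegő for the angle between past and future [9], symmetric rearrangement [1], and the dyadic argument of Rademacher and Menshov (see [10]). Power laws are also the familiar extremal functions in weighted inequalities for the Hilbert transform.

## 4 Sure Removal of Noise Features

The features in Theorem 1 are tailored to the response. For a feature that is pure noise, sure removal costs little, whatever the other features are.

**Theorem 4.** *Fix any $X$, $y$ and $\lambda>0$, and append to $X$ a column $x\sim N(0,\rho^2I_n)$. Then*
$$\Pr(x\text{ is tight at some }\lambda'\ge\lambda)\le2\Pr(x\text{ is active at }\lambda).$$
*The constant 2 cannot be lowered, even if $X$ is restricted to identity matrices.*

The proof, in Supplement D, combines Eq. (3) with the standard comparison to Brownian motion through Slepian's inequality [16]. Suppose that a design has several such columns, independent of each other and of the remaining data. By conditioning, the expected number that must be kept is at most twice the expected number that are active.

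## 5 Conclusion

Features that enter the Lasso model and leave again limit how far sure removal parameters can be improved. For designs with condition number $\kappa$, the best possible rule keeps $s^{1+\gamma+o(1)}$ features in the worst case, and Sasvi on a fine grid attains this exponent. For Gaussian noise features, the worst-case loss is a factor of 2. The lower bound is asymptotic, and its constants have not been optimized. It remains open whether the upper bound for $L=\infty$ can be sharpened to $O(s^{1+\gamma})$.

# Supplementary Material

## A Proof of Theorem 1

Let $m$ be a large integer, and put
$$\alpha=\gamma/2,\qquad R=\left\lfloor\frac{(1-c)m^\gamma}{2\pi}\right\rfloor,\qquad M=\left\lceil\frac{123}{1-c}\right\rceil .$$
Then $0<\alpha<1/2$ and $c=\cos\pi\alpha$. Write
$$F_0(\zeta)=(1-\zeta)^{\alpha-1}=\sum_{l\ge0}\phi_l\zeta^l,\qquad \phi_l=\prod_{i=1}^l\left(1-\frac\alpha i\right)\le(l+1)^{-\alpha}.$$
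Let $f(l)=m^\alpha(1-l/m)\phi_l$ for $0\le l<m$, and $f(l)=0$ for all other integers. Note that $\sum_lf(l)\le2m$. Put $F(\zeta)=\sum_lf(l)\zeta^l$. We need two lemmas.

**Lemma 3.** *For $|\zeta|=1$ and $r=|1-\zeta|$,*
$$-\operatorname{Re}(\zeta F^2)-c|F|^2\ge R-30\min(m^2,r^{-2}).$$

**Proof.** If $r<1/m$, the left side is at least $-8m^2$, which suffices. So let $r\ge1/m$. By symmetry, take $\zeta=e^{\mathrm i\omega}$ with $0<\omega\le\pi$. Since $1-\zeta=re^{\mathrm i(\omega-\pi)/2}$,
$$-\operatorname{Re}(\zeta F_0^2)-c|F_0|^2=r^{2\alpha-2}\left[\cos(\alpha(\pi-\omega))-c\right].$$
The bracket is concave in $\omega$, and runs from $0$ to $1-c$ on $[0,\pi]$. It is thus at least $(1-c)r/\pi$. As $r\le2$, the whole expression is at least $(1-c)/(2\pi)$.

Write $F=m^\alpha(F_0-e)$, where $e=\sum_l\phi_l\min(l/m,1)\zeta^l$. From $l\phi_l=(l-\alpha)\phi_{l-1}$, we get
$$(1-\zeta)e=\frac{1-\alpha}m\,\zeta\sum_{l<m}\phi_l\zeta^l-\alpha\sum_{l>m}\frac{\phi_{l-1}}l\zeta^l .$$
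If $a_l$ decreases to zero, summation by parts gives $|\sum_{l\ge l_0}a_l\zeta^l|\le2a_{l_0}/r$. Since $\phi_m\le m^{-\alpha}\le r^\alpha$, the two sums above are at most $3r^{\alpha-1}$ and $2r^{\alpha-1}/m$ in absolute value. Hence $|e|\le3|F_0|/(mr)\le3|F_0|$.

Replacing $F_0$ by $F_0-e$ therefore changes the expression by at most
$$2(2|F_0||e|+|e|^2)\le30r^{2\alpha-3}/m.$$
Multiply by $m^{2\alpha}$ and use $(mr)^{2\alpha-1}\le1$. ∎

Next we prescribe vectors $u^t,w^t$ for the stages $t=1,\dots,m$. Every feature carries an index $i$. Put $a_i^t=f(i-t-1)$ and $b_i^t=-f(t-i)$.

| Group | Indices $i$ | Features per index | In $S$ | Entry of $u^t$ | Entry of $w^t$ |
|---|---|---|---|---|---|
| 1 | $1-m,\dots,2m$ | $1$ | yes | $a_i^t$ | $1+b_i^t$ |
| 2 | $1-m,\dots,2m$ | $1$ | no | $b_i^t$ | $1+a_i^t$ |
| 3 | $1,\dots,2m$ | $M$ | yes | $\mathbb 1_{i>t}$ | $\mathbb 1_{i>t}$ |
| 4 | $1,\dots,m$ | $R$ | no | $-\mathbb 1_{i=t}$ | $\mathbb 1_{i=t}$ |

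**Lemma 4.** *There is a symmetric matrix $G$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ such that $Gu^t=w^t$ for all $t$.*

**Proof.** The index range of Groups 1 and 2 contains the supports of $a^t$ and $b^t$, so $\sum_i(a_i^t+b_i^t)=0$. It follows that $\langle u^t,w^{t'}\rangle$ is symmetric in $t$ and $t'$.

For $h\in\mathbb R^m$, let $u=\sum_th_tu^t$ and $w=\sum_th_tw^t$. We claim that
$$\Phi:=2\langle u,w\rangle-c(\|u\|^2+\|w\|^2)\ge0. \tag{7}$$
Put $H_i=h_1+\dots+h_i$, $T=\sum_{i<m}H_i^2+mH_m^2$, and $\hat h(\zeta)=\sum_th_t\zeta^t$. Integrals below are averages over the unit circle.

We have $\hat h=(1-\zeta)\sum_{i<m}H_i\zeta^i+H_m\zeta^m$. Also, $\int\min(m^2,r^{-2})\le m$, because $r\ge2|\omega|/\pi$. Therefore
$$\int|\hat h|^2\min(m^2,r^{-2})\le2T.$$
The generating functions of $\sum_th_ta^t$ and $\sum_th_tb^t$ are $\zeta F\hat h$ and $-\bar F\hat h$. By Parseval's identity and Lemma 3, Groups 1 and 2 contribute to $\Phi$ the amount
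$$4\int|\hat h|^2\left(-\operatorname{Re}(\zeta F^2)-c|F|^2\right)-6cmH_m^2\ \ge\ 4R\|h\|^2-246T.$$
Group 3 contributes $2(1-c)MT\ge246T$. Group 4 contributes $-2(1+c)R\|h\|^2\ge-4R\|h\|^2$. This proves Eq. (7).

Since $c^2+\delta^2=1$, Eq. (7) says that $\|cw-u\|\le\delta\|u\|$. So $Eu=(cw-u)/\delta$ is a well-defined linear map on the span of the $u^t$. On that span, it satisfies $\|Eu\|\le\|u\|$ and $\langle Eu,u'\rangle=\langle u,Eu'\rangle$.

Krein's theorem [11] states that a linear map on a subspace with these two properties extends to a symmetric matrix $E$ of norm at most 1. Take $G=(I+\delta E)/c$, and note that $(1\pm\delta)/c=\kappa^{\pm1/2}$. ∎

We can now prove Theorem 1.

**Step 1: a Lasso problem.** Let $\xi=m^{-2}$ and $\tau_t=\xi^{2(2m+1-t)}$. For a feature $j$ with index $i$, let $d_j=\xi^{2(2m+1-i)+1}$. Define
$$(\beta_j^*,z_j^*)=(d_j,1)\ \text{ for }j\in S,\qquad(\beta_j^*,z_j^*)=(0,1-d_j)\ \text{ for }j\notin S.$$
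Take $X=G^{1/2}$, and choose $y$ so that $X^Ty=G\beta^*+z^*$. Then $\beta^*$ solves Eq. (1) at $\lambda=1$, and $|S|=(3+2M)m$. The $d_j$ agree with those of Section 2.2. For large $m$, every $\tau_t$ is at most $1/(3\sqrt{\kappa|S|})$, so Lemma 2 applies.

**Step 2: the path follows the stages.** Fix $t$. The ratio $d_j/\tau_t=\xi^{2(t-i)+1}$ is at least $m^2$ for $i>t$, and at most $\xi$ for $i\le t$. Put $k_j^\circ=k_j(\tau_t)$ in the first case and $k_j^\circ=\mathbb 1_{j\notin S}$ in the second.

Form $(A^\circ,B^\circ)$ from $(u^t,w^t)$ as in Section 2.2. Each pair $(A_j^\circ,B_j^\circ)$ is complementary at level $k_j^\circ$:

- For $i>t$, we have $A_j^\circ=0$ and $B_j^\circ\le1+m^\alpha\le m^2$.
- For $i<t$ in Group 4, we have $A_j^\circ=B_j^\circ=0$.
- In all other cases, $A_j^\circ\ge0$ and $B_j^\circ=k_j^\circ$.

Moreover, $\|A^\circ\|_1\le4m+Mm+R\lesssim m$. Put $\Delta u=u(\tau_t)-u^t$, and sum Eq. (2) over the features. This gives
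$$\kappa^{-1/2}\|\Delta u\|^2\le\langle\Delta u,G\Delta u\rangle\le\xi\|A^\circ\|_1\lesssim1/m.$$
For large $m$, each feature $j$ of Group 4 with index $t$ thus has $u_j(\tau_t)<0$, that is, $\beta_j(1+\tau_t)>0$. Hence all $mR$ features of Group 4 are active at some $\lambda'\ge1+m^{-8m}$.

**Step 3: unit norms.** Rescale $X$ so that the spectrum of $G$ lies in $[1-\delta,1+\delta]$. Let $D=2I-\operatorname{diag}G$ and
$$\tilde G=\frac12\begin{pmatrix}G+D&G-D\\G-D&G+D\end{pmatrix}.$$
This matrix has unit diagonal. It acts as $G$ on vectors $(v,v)$ and as $D$ on vectors $(v,-v)$, so its spectrum also lies in $[1-\delta,1+\delta]$. Take $\tilde X=\tilde G^{1/2}$, and choose $\tilde y$ with $\tilde X^T\tilde y=(X^Ty,X^Ty)$. The optimality conditions show that the new path is $(\beta(\cdot),\beta(\cdot))$.

**Step 4: choice of $m$.** Let
$$m=\left\lfloor\min\left\{\frac s{6+4M},\ \frac L{16\log_2L}\right\}\right\rfloor .$$
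Then $m$ is large if $s_0$ is, and $m^{-8m}>2^{-L}$. Take the block-diagonal sum of $\lfloor s/((6+4M)m)\rfloor$ copies of the problem in Step 3. Its solution at $\lambda$ has at most $s$ non-zero entries. At least $sR/(6+4M)\gtrsim sm^\gamma$ features are active somewhere above $(1+2^{-L})\lambda$. ∎

## B Proof of Theorem 2

For $0<\sigma<1/2$ and compactly supported step functions on $\mathbb R$, define
$$\langle f,g\rangle_\sigma=\iint_{t<t'}\frac{(f(t')-f(t))(g(t')-g(t))}{(t'-t)^{1+2\sigma}}\,dt\,dt',\qquad[f]^2=\langle f,f\rangle_\sigma<\infty.$$
We use three known facts.

- **Fourier formula** [3, Proposition 3.4]: $\langle f,g\rangle_\sigma=C_\sigma\operatorname{Re}\int_0^\infty\omega^{2\sigma}\hat f\,\overline{\hat g}\,d\omega$ for a constant $C_\sigma>0$.
- **Sobolev inequality** [3, Theorem 6.5]: $\|f\|_{L^{2/(1-2\sigma)}}\lesssim[f]$.
- **Rearrangement** [1, Theorem 9.2]: for $f\ge0$, the symmetric decreasing rearrangement $f^*$ satisfies $[f^*]\le[f]$.

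Three lemmas prepare the proof. The first is the source of the exponent.

**Lemma 5.** *Let $Q$ be a compactly supported step function, and let $k\ge0$ be a non-increasing step function. Put $A=(Q-k)_+$ and $B=\min(Q,k)$. Then*
$$-\langle A,B\rangle_\sigma\le\psi(\sin\pi\sigma)\,[Q]^2.$$

**Proof.** For $\ell>0$, let $\mu_\ell$ be the measure of $\{k\le\ell<Q\}$ and $\nu_\ell$ the measure of $\{B>\ell\}$. Then $\mu_\ell+\nu_\ell$ is the measure of $\{Q>\ell\}$. By Eq. (2), the numerator in $-\langle A,B\rangle_\sigma$ is at most
$$A(t')(B(t)-k(t'))_+=\int_0^\infty\!\!\int_0^\infty\mathbb 1_{k(t')\le\ell<Q(t')}\ \mathbb 1_{k(t')\le\ell'<B(t)}\,d\ell\,d\ell'.$$

Fix $\ell$ and $\ell'$. Then $t$ ranges over a set of measure $\nu_{\ell'}$ on which $k>\ell'$, and $t'$ over a set of measure at most $\mu_\ell$ on which $k\le\ell'$. The first set lies to the left of the second. Pushing them together into adjacent intervals can only increase the kernel. Hence
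$$-\langle A,B\rangle_\sigma\le\iint J(\mu_\ell,\nu_{\ell'})\,d\ell\,d\ell',$$
where
$$J(a,b)=\int_0^a\!\!\int_0^b\frac{dt\,dt'}{(t+t')^{1+2\sigma}}=\frac1{\Gamma(1+2\sigma)}\int_0^\infty(1-e^{-ra})(1-e^{-rb})\,r^{2\sigma-2}\,dr.$$

Put $\bar\mu_\ell=(\mu_\ell+\nu_\ell)/2$. For each $r$, the arithmetic–geometric mean inequality and concavity give
$$\int(1-e^{-r\mu_\ell})\,d\ell\int(1-e^{-r\nu_\ell})\,d\ell\le\left(\int(1-e^{-r\bar\mu_\ell})\,d\ell\right)^2.$$
Let $f$ and $g$ be the parts of $(Q_+)^*$ on $t>0$ and on $t<0$. Each of $\{f>\ell\}$ and $\{g>\ell\}$ is an interval of length $\bar\mu_\ell$ with an endpoint at zero. We conclude that
$$-\langle A,B\rangle_\sigma\le\iint J(\bar\mu_\ell,\bar\mu_{\ell'})\,d\ell\,d\ell'=-\langle f,g\rangle_\sigma=:P.$$

Since $\hat g=\overline{\hat f}$, we have $P=-C_\sigma\operatorname{Re}Z$, where $Z=\int_0^\infty\omega^{2\sigma}\hat f^2\,d\omega$. The Laplace transform $\mathcal Lf(\zeta)$ is entire, and it is $O(1/|\zeta|)$ in the right half-plane because $f$ is a step function. As $2\sigma-2<-1$, Cauchy's theorem shows that $\zeta^{2\sigma}(\mathcal Lf)^2$ has integral zero along the imaginary axis.

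This says that $\operatorname{Re}(e^{\mathrm i\pi\sigma}Z)=0$. Thus $|\operatorname{Re}Z|=|Z|\sin\pi\sigma$, and $P\le[f]^2\sin\pi\sigma$. Finally,
$$[Q]^2\ge[Q_+]^2\ge[f+g]^2=2[f]^2-2P\ge P/\psi(\sin\pi\sigma).\qquad∎$$

**Lemma 6.** *In the setting of Lemma 2, let $0<\sigma<(1-\gamma)/2$ and $0<\tau_1<\dots<\tau_m\le\tau_*$. Then*
$$\sum_j\max_{i\le m}Q_j(\tau_i)^2\lesssim s\,m^{1-2\sigma}.$$

**Proof.** Turn $A_j,B_j,Q_j,k_j$ into step functions that take their values at $\tau_i$ on $[i-1,i)$. Outside $[0,m)$, extend the first three by zero and $k_j$ by its end values.

Eq. (6) holds for pairs $t<t'$ that lie both inside or both outside $[0,m)$. For the other pairs, it holds up to an additive error $O(s)$, because $\|Q\|\le\Lambda$. The kernel has total mass $O(m^{1-2\sigma})$ on those pairs. Integrating Eq. (6) and applying Lemma 5 gives
$$\psi(c)\sum_j[Q_j]^2-O(sm^{1-2\sigma})\le-\sum_j\langle A_j,B_j\rangle_\sigma\le\psi(\sin\pi\sigma)\sum_j[Q_j]^2.$$
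The condition on $\sigma$ means that $\sin\pi\sigma<c$. Since $\psi$ is increasing, $\sum_j[Q_j]^2\lesssim sm^{1-2\sigma}$. Each step has length 1, so the Sobolev inequality gives $\max_iQ_j(\tau_i)^2\lesssim[Q_j]^2$. ∎

**Lemma 7.** *Let $I$ be an interval, $v:I\to\mathbb R^p$, $V:I\to\mathbb R$, and $D,\eta\ge0$. Suppose that for all $\tau<\tau'$ in $I$,*
$$\|v(\tau')-v(\tau)\|^2\le V(\tau')-V(\tau)+\eta,\qquad V(\tau')-V(\tau)\le D.$$
*Then, for every $\tau_0\in I$,*
$$\sum_j\sup_{\tau\in I}(v_j(\tau)-v_j(\tau_0))^2\lesssim(D+p\eta)\log^2(2p).$$

**Proof.** This is the Rademacher–Menshov argument. Choose one point of $I$ for each $j$, add $\tau_0$, and sort the distinct points as $t_0<\dots<t_q$, where $q\le p$. A block of level $l$ is an interval $[t_{i2^l},t_{(i+1)2^l}]$. There are at most $\log_2(2p)$ levels.

By telescoping, the squared increments of $v$ over the blocks of one level sum to at most $D+p\eta$. The interval between any two of the points splits into blocks, with at most two from each level. Apply the Cauchy–Schwarz inequality for each $j$, and sum over $j$. ∎

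We can now prove Theorem 2. Assume that $\gamma+\varepsilon<1$, and put $\sigma=(1-\gamma-\varepsilon)/2$.

Delete each feature outside $S$ that is never tight above $(1+2^{-L})\lambda$. This changes neither the solutions in that range nor the solution at $\lambda$, and it preserves the bounds on the spectrum. Replace $y$ by its projection onto the range of the remaining columns, which leaves $\beta$ and $z$ unchanged.

It now suffices to bound $p$, and we may assume that $p>s$. For each $j\notin S$, choose $\tau_j>2^{-L}\lambda$ such that $j$ is tight at $\lambda+\tau_j$. We count these features in three cases.

**Case 1: $\tau_j\ge\lambda\sqrt p$.** In this range, Eq. (5) gives $\|z(\lambda+\tau)\|\le\sqrt{\kappa s}+1$. Since $\theta$ lies in the range of $X$, also $\|\theta(\lambda+\tau)\|^2\lesssim s$. By Eq. (3), Lemma 7 applies with $v=z(\lambda+\tau)$ and $V=-\sqrt\kappa\|\theta(\lambda+\tau)\|^2$. So there are $O(s\log^2(2p))$ such features.

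**Case 2: $\tau_*<\tau_j<\lambda\sqrt p$.** The solution at $\lambda+\tau$ has at most $\kappa s$ non-zero entries. Lemma 1, with $\lambda+\tau$ in place of $\lambda$, gives
$$\|\beta(\lambda+\tau')-\beta(\lambda+\tau)\|\le\kappa\sqrt s\,(\tau'-\tau)\qquad\text{for }\tau<\tau'.$$
By Eq. (5), it follows that
$$\|w(\tau')-w(\tau)\|^2\lesssim s(1-\tau/\tau')^2\le s\log(\tau'/\tau).$$
Apply Lemma 7 with $v=w$ and $V$ a constant multiple of $s\log\tau$. Since $|w_j(\tau_j)|\ge1$ and $\|w\|^2\le\kappa s$, there are $O(s\log^3(2p))$ such features.

**Case 3: $\tau_j\le\tau_*$.** The *window* of feature $j$ is the set $\{\tau:p^{-2}\le d_j/\tau\le\Lambda\}$. It meets $O(\log(2p))$ of the dyadic intervals $[2^l,2^{l+1})$.

Cut $[\min_j\tau_j,\tau_*]$ at the powers of 2. A piece that meets the window of a feature in $S$ is a *short cell*. A maximal run of consecutive remaining pieces is a *long cell*. The number $m$ of cells satisfies
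$$m\lesssim\min\{s\log(2p),L\}. \tag{8}$$

For a cell $I$, let $J_I$ be the set of all features whose window meets $I$, and put
$$M_I=\sup_{\tau\in I}\sum_{j\in J_I}Q_j(\tau)^2.$$
Choose $\tau_I\in I$ at which this sum is at least $M_I/2$. Each feature belongs to $O(\log(2p))$ of the sets $J_I$. Hence Lemma 6 gives
$$\sum_j\max_IQ_j(\tau_I)^2\lesssim sm^{\gamma+\varepsilon},\qquad\sum_IM_I\lesssim sm^{\gamma+\varepsilon}\log(2p). \tag{9}$$

For $j\notin J_I$, either $d_j/\tau>\Lambda$ throughout $I$, so that $A_j=0$ there, or $d_j/\tau<p^{-2}$ throughout $I$. Since $\|A\|_1\le\sqrt p\Lambda\lesssim p$, we obtain
$$\sum_{j\notin J_I}A_j(\tau')\,\frac{d_j}\tau\lesssim\frac1p\qquad\text{for all }\tau,\tau'\in I. \tag{10}$$

We claim that each cell has a function $V$ such that, for all $\tau<\tau'$ in $I$,
$$\langle\Delta u,\Delta w\rangle\le\Delta V+O(1/p),\qquad\Delta V\lesssim M_I+1. \tag{11}$$
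Here a prime denotes the value at $\tau'$, and $\Delta$ denotes the value at $\tau'$ minus the value at $\tau$.

*Short cells.* Let $I\subseteq[2^l,2^{l+1})$. By Eq. (2), $\langle\Delta u,\Delta w\rangle\le\sum_jA_j'(k_j-k_j')$. If $A_j'>0$, then
$$k_j-k_j'=(\tau'/\tau-1)\,d_j/\tau'\le2^{-l}(\tau'-\tau)\,Q_j'.$$
So the terms with $j\in J_I$ sum to at most $2^{-l}(\tau'-\tau)M_I$. Eq. (10) covers the other terms. Thus Eq. (11) holds with $V=2^{-l}M_I\tau$.

*Long cells.* Here $J_I\cap S=\emptyset$. Take $V=\langle u,w\rangle$. Since $G$ is symmetric,
$$\Delta V=\langle\Delta u,\Delta w\rangle+2\langle u,\Delta w\rangle=2\langle u',\Delta w\rangle-\langle\Delta u,\Delta w\rangle. \tag{12}$$
For $j\notin S$, complementarity gives
$$u_j\Delta w_j=A_j(k_j-B_j')\ge0,\qquad u_j'\Delta w_j=A_j'(B_j-k_j')\le\min\{|Q_j'Q_j|,\ A_j'd_j/\tau\}.$$
For $j\in S$, it gives
$$u_j\Delta w_j=B_j(A_j-A_j')\ge-A_j'd_j/\tau,\qquad u_j'\Delta w_j=B_j'(A_j-A_j')\le A_jd_j/\tau'.$$
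Sum over $j$, using Eq. (10) outside $J_I$ and the Cauchy–Schwarz inequality on $J_I$. This yields
$$\langle u,\Delta w\rangle\ge-O(1/p),\qquad\langle u',\Delta w\rangle\le M_I+O(1/p).$$
Since $\langle\Delta u,\Delta w\rangle\ge0$, Eq. (12) now gives Eq. (11).

By Eqs. (6) and (11), Lemma 7 applies to $Q$ on every cell:
$$\sum_j\sup_{\tau\in I}(Q_j(\tau)-Q_j(\tau_I))^2\lesssim(M_I+1)\log^2(2p).$$
If $\tau_j\in I$, then Lemma 2 gives
$$1\le Q_j(\tau_j)^2\le2Q_j(\tau_I)^2+2(Q_j(\tau_j)-Q_j(\tau_I))^2.$$
Summing over $j$ and using Eq. (9), Case 3 has $O(sm^{\gamma+\varepsilon}\log^3(2p)+m\log^2(2p))$ features.

The three cases and Eq. (8) together give
$$p\lesssim s\min\{s,L\}^{\gamma+\varepsilon}\log^4(2p).$$
In particular, $p\lesssim s^2\log^4(2p)$, so $\log(2p)\lesssim\log(2s)$. The theorem follows. ∎

## C Proof of Theorem 3

Call a set of features *admissible* if it contains $S$ and has at most $K+(2\kappa+1)s+1$ elements. The problem restricted to an admissible set has condition number at most $(1+\delta)/(1-\delta)=\kappa$, and $\beta(\lambda)$ solves it at $\lambda$.

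Fix $\lambda'>\lambda$. Choose an admissible set with the smallest restricted optimal value at $\lambda'$, and let $\beta'$ be its solution. By Lemma 1, $\beta'$ has at most $\kappa s$ non-zero entries.

For any set $U$ of at most $\kappa s+1$ features, the set $S\cup\operatorname{supp}\beta'\cup U$ is admissible. By minimality, $\beta'$ also solves the problem restricted to it. Hence $\beta'$ meets the optimality condition for every feature, and so solves the full problem. Moreover, at most $\kappa s$ features are tight at $\lambda'$. Otherwise, a set $U$ of $\lfloor\kappa s\rfloor+1$ tight features would contradict Lemma 1.

Now suppose that more than $K$ features are tight somewhere above $(1+2^{-L})\lambda$. Select parameter values in this range one at a time, until the union of their tight sets first has more than $K$ elements. It then has at most $K+\kappa s$ elements, so together with $S$ it is admissible. The problem restricted to this set has the same dual solutions at the selected values. This contradicts Theorem 2. ∎

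## D Proof of Theorem 4

Let $\theta(\cdot)$ be the dual path without the new column, and put $Z(\lambda')=\langle x,\theta(\lambda')\rangle$. The new column adds the constraint $|\langle x,\theta\rangle|\le1$ to the dual problem, whose solution is unique. So the column is tight at $\lambda'$ exactly when $|Z(\lambda')|\ge1$. If $|Z(\lambda')|>1$, it is active in every solution. The probability that it is active at $\lambda$ is therefore $q=\Pr(|Z(\lambda)|\ge1)$.

The process $Z$ is centered, Gaussian and continuous. Let $v(\lambda')$ be its variance. By Eq. (3), $v$ is non-increasing, and
$$\operatorname{Cov}(Z(\lambda_1),Z(\lambda_2))\ge\min\{v(\lambda_1),v(\lambda_2)\}.$$
The right side is the covariance of $W(v(\cdot))$, where $W$ is a standard Brownian motion.

Slepian's inequality [16] states that, of two centered Gaussian processes with equal variances, the one with larger covariances has the stochastically smaller supremum. With the reflection principle for $W$, this gives
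$$\Pr\Big(\sup_{\lambda'\ge\lambda}Z(\lambda')\ge1\Big)\le\Pr\Big(\sup_{t\le v(\lambda)}W(t)\ge1\Big)=q.$$
The same bound holds for $-Z$, which proves the inequality.

For sharpness, fix $h>0$. Take $X=I_n$, $y_i=\xi^i$, $\lambda=\xi^n$ and $\rho=1/(h\sqrt n)$, where $0<\xi<1$. Then $\theta_i(\lambda')=\min(1,y_i/\lambda')$, so $q=\Pr(|W(1)|\ge h)$.

As $\xi\to0$, the value $Z(\xi^t)$ tends to the sum of the first $t$ entries of $x$. Let $\xi\to0$ and then $n\to\infty$. The lower limit of the probability that $x$ is tight at some $\lambda'\ge\lambda$ is at least
$$\Pr\Big(\sup_{t\le1}|W(t)|>h\Big)\ge2q-2\Pr(|W(1)|\ge3h),$$
by the two-sided reflection formula. The ratio of the right side to $q$ tends to 2 as $h\to\infty$. ∎
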